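\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ER}{Q^{\rm ER}}
\newcommand{\CW}{Q^{\rm CW}}
\newcommand{\eu}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{\bf How many replicas reveal a correlated random graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.}
A Hebbian kernel built on $0/1$ patterns defines a ferromagnet on a graph
with correlated links. Barra and Agliari argued that, at equilibrium, this
dilution does little more than rescale the coupling. We determine how far that
statement can be strengthened. We take $V$ spins in zero field and
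$\alpha V$ patterns of density proportional to $V^{-\theta}$, with
$1/2\le\theta<1$. The graph is hidden, and $n$ independent equilibrium
configurations (replicas) are observed.

In the whole paramagnetic phase we prove a lower bound on the $n$ needed by any
observable. Up to a threshold, the replicas are close in total variation to
those of a Poissonian Erd\H{o}s--R\'enyi ferromagnet with the same mean
connectivity and a slightly shifted temperature. Beyond the threshold no
temperature works. For $\theta\le3/4$ the threshold has order
$V^{3/2-\theta}$. For $\theta>3/4$ it is sharp, and equals an explicit
constant times $V^{3-3\theta}\log V$. The corresponding threshold for the
Curie--Weiss model has order $V^{2-2\theta}$.

In the ferromagnetic phase, for $1/2<\theta<1$, two replicas already separate
the correlated graph from the Erd\H{o}s--R\'enyi one.
}

\section{Introduction to hidden networks and their replicas}

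This section describes the problem and earlier work on it. Section~2 defines
the ensembles and states the thresholds. Section~3 studies the networks and the
spin correlations that they carry. Section~4 proves the lower bounds by
interpolation and then gives observables that attain them. Section~5 collects
conclusions and open questions.

Barra and Agliari \cite{BA} give each of $V$ agents a string of $L$ binary
traits, and couple two agents by the number of traits they share. The resulting
network is a weighted random intersection graph \cite{KSS}. They find that its
topology is far from that of an Erd\H{o}s--R\'enyi graph, while its equilibrium
behaviour is that of an ordinary ferromagnet, described without replica
overlaps. In closing they propose to study the microscopic correlations through
the macroscopic behaviour. These two messages limit each other: the better an
uncorrelated ferromagnet imitates the model, the less equilibrium can teach us
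about the correlations. The limiting free energy cannot decide the matter,
since it has the mean-field value on almost regular graphs of diverging degree
\cite{BM}.

Much is known when the network itself is observed. After \cite{FSS,KLN},
Brennan, Bresler and Nagaraj \cite{BBN} proved that a random intersection graph
is close in total variation to an Erd\H{o}s--R\'enyi graph when $L\gg V^3$, up
to logarithms. For $L\gg V^3$ and sufficiently sparse strings, they also compare
the matrix of shared traits with a matrix of independent Poisson entries. Noisy
latent-space graphs are studied in \cite{LR,GPS}. Here $L$ is only of order $V$,
and the two networks are easily told apart by their degrees
(Lemma~\ref{l:deg}). Any resemblance must come from the Gibbs measure.

A second line of work tests Ising models from samples \cite{DDK,NL}. Bresler and
Nagaraj \cite{BN} compare a given regular graph with the Curie--Weiss model
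using one sample. The closest result to ours is due to Cao, Neykov and Liu
\cite{CNL}. They test independent spins against a ferromagnet whose coupling
matrix has Frobenius norm at most $1/2$. For a clique of size
$c\le V^{1/2-\delta}$ and coupling $\kappa\le1/(32c)$, they find that the number
of samples needed is $\log V/(c\kappa^2)$, up to constants. In our problem both
hypotheses are mixtures of interacting systems, there are $\alpha V$ overlapping
cliques, and the Frobenius norm diverges when $\theta>1/2$.

We can now put the question: how many equilibrium configurations does it take to
notice that the links are correlated? We answer it throughout the paramagnetic
phase for $1/2\le\theta<1$. This is the range in which \cite{BA} study
small-world effects, without the finite connectivity point $\theta=1$. The
answer changes at $\theta=3/4$, a value that does not appear in their
classification of the topologies.

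Several tools are borrowed. Poissonizing and exchanging one clique at a time
comes from \cite{BBN}, and its differential form is familiar from diluted spin
systems \cite{FL}. Iterated functional inequalities are used for spin systems in
\cite{GSS}. Truncated second moments and scan statistics are standard in sparse
detection \cite{BI,BR,CNL}. The replacement of spins by their conditional means
is Chatterjee's \cite{Ch}. The main new step is Proposition~\ref{p:main}, which
exchanges a clique for independent links inside an interacting system, at a cost
$o(1/V)$ for all replicas together.

\section{The model: Definitions and thresholds}

Fix $\alpha,\beta,\gamma>0$ and $1/2\le\theta<1$, and let
$L=\lfloor\alpha V\rfloor$. The entries $\xi_i^\mu\in\{0,1\}$, for $i\le V$ and
$\mu\le L$, are independent and equal to $1$ with probability
\[
p=\frac{\gamma}{2V^\theta}.
\]
This is $(1+a)/2$ in the notation of \cite{BA}. We call
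$S_\mu=\{i:\xi_i^\mu=1\}$ a \emph{group}. The Hebbian kernel is
$J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$, with $J_{ii}=0$. Put
\begin{equation}
c=Vp,\qquad d=Lp,\qquad q=Lp^2,\qquad \kappa=\frac{\beta}{cd},\qquad
s=\kappa c=\frac\beta d .
\end{equation}
Thus $c$ is the mean size of a group, $d$ is the mean number of traits of an
agent, and $q=\E J_{ij}$. We will use repeatedly that
\[
c\asymp d\asymp V^{1-\theta},\qquad \kappa\asymp s^2\asymp c^{-2},\qquad
q\asymp Vp^2=c^2/V=O(1).
\]

For a symmetric matrix $K$ with nonnegative entries and zero diagonal, the
Boltzmann state on $\{-1,1\}^V$ is
$\omega_K(\sigma)\propto\exp(\sum_{i<j}K_{ij}\sigma_i\sigma_j)$. Let $J'$ be the
Poissonian Erd\H{o}s--R\'enyi network, whose entries $J'_{ij}$, $i<j$, are
independent Poisson variables of mean $q$. Let $A$ be the adjacency matrix of
the complete graph. We compare three laws of $n$ replicas
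$\sigma^1,\dots,\sigma^n$:
\begin{equation}
P_n=\E\,\omega_{\beta J/(cd)}^{\otimes n},\qquad
\ER_{n,b}=\E\,\omega_{bJ'/(cd)}^{\otimes n},\qquad
\CW_{n,b}=\omega_{bA/V}^{\otimes n}.
\end{equation}
The disorder is quenched: it is drawn once and shared by all the replicas. In
this normalization the critical line of \cite{BA} is $\beta=1$. Total variation
distance is denoted by $\tv\in[0,1]$. All limits are for $V\to\infty$, with
$n=n(V)$, and $x\ll y$ means $x/y\to0$.

\begin{theorem}[Detecting the correlations]\label{t:1}
Let $0<\beta<1$ and put $\beta'=\beta(1+\beta/d)$.
\begin{enumerate}
\item[(a)] Let $1/2\le\theta\le3/4$. If $n\ll V^{3/2-\theta}$, then
$\tv(P_n,\ER_{n,\beta'})\to0$. If $n\gg V^{3/2-\theta}$, then
$\inf_{b\ge0}\tv(P_n,\ER_{n,b})\to1$.
\item[(b)] Let $3/4<\theta<1$, fix $0<\eps<1$, and put
\[
n_*=\frac{\theta\,\alpha^2\gamma^3}{2\beta^2}\,V^{3-3\theta}\log V .
\]
If $n\le(1-\eps)n_*$, then $\tv(P_n,\ER_{n,\beta'})\to0$. If
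$n\ge(1+\eps)n_*$, then $\inf_{b\ge0}\tv(P_n,\ER_{n,b})\to1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Detecting the dilution]\label{t:2}
Let $0<\beta<1$ and $1/2\le\theta<1$. If $n\ll V^{2-2\theta}$, then
$\tv(P_n,\CW_{n,\beta})\to0$. If $n\gg V^{2-2\theta}$, then
$\inf_{b\ge0}\tv(P_n,\CW_{n,b})\to1$.
\end{theorem}

\begin{theorem}[The ordered phase]\label{t:3}
Let $\beta>1$ and $1/2<\theta<1$. Then $\inf_{b\ge0}\tv(P_2,\ER_{2,b})\to1$.
\end{theorem}

Throughout, $V$ is large and $\ell=\log V$. Constants $C$ depend only on the
fixed parameters. A quantity is \emph{negligible} if it is $O(V^{-j})$ for every
$j$. The letter $e$ denotes an unordered pair of distinct agents. We write
$\sigma_T=\prod_{i\in T}\sigma_i$, $M_S=\sum_{i\in S}\sigma_i$ and
$M=\sum_i\sigma_i$. Brackets $\av\cdot$ and the norms $\|\cdot\|_1,\|\cdot\|_2$
refer to $\omega_K$ or its powers, at fixed $K$. The plain norm $\|\cdot\|$ is
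the Euclidean or operator norm, and $\Pi$ is the orthogonal projection of
$\mathbb R^V$ onto the vectors of zero sum.

\section{The underlying networks}

\subsection{Degrees and spectra}

Let $z=K\one$ be the vector of weighted degrees.

\begin{lemma}\label{l:deg}
The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] For $K=\kappa J$ we have $\max_i|z_i-\beta|=o(1)$,
$\|\Pi z\|^2=(1+o(1))\beta^2V/d$ and $\|\Pi K\Pi\|\le\ell^2/c$. In particular
$\|K-\beta\one\one^{\top}/V\|=o(1)$.
\item[(ii)] For all $b\ge0$ and $K=bJ'/(cd)$ we have $\max_iz_i\le2b$ and
$\|K-b\one\one^{\top}/V\|\le b\ell/c$.
\item[(iii)] If $\theta>3/4$, then $\sum_{e\subset S}J'_e\le c^{3/2}$ for every
$S$ with $|S|\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_i=\sum_\mu\xi_i^\mu$. By Chernoff's bound, all $|S_\mu|$ and $\rho_i$
are within $c^{2/3}$ of their means, and all row sums of $J'$ are within
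$c^{3/2}$ of theirs, except with negligible probability. This gives the bounds on
the individual $z_i$.

In (i), $z_i=\kappa\sum_\mu\xi_i^\mu|S_\mu\setminus\{i\}|$. Given the string of
agent $i$, this has mean $\kappa(V-1)p\rho_i$ and variance at most
$\kappa^2c\rho_i$. Hence $\E\|z-\kappa(V-1)p\rho\|^2=O(V/c^2)$. The $\rho_i$ are
independent binomial variables, so Chebyshev's inequality gives
$\|\Pi\rho\|^2=(1+o(1))Vd$ in probability. The formula for $\|\Pi z\|$ follows.

We use the matrix Bernstein inequality \cite{Tr} in the following form. A sum of
independent centred matrices of dimensions $O(V)$, with norms at most $B$ and
variance parameter at most $v$, has norm $O(\sqrt{v\ell}+B\ell)$ with probability
tending to one. For independent entries, $v$ is the largest sum of variances in a
row or column. Thus $\|\xi-\E\xi\|^2=O(c\ell)$. The bound on $\Pi K\Pi$ follows
from
\[
\Pi J\Pi=\Pi(\xi-\E\xi)(\xi-\E\xi)^{\top}\Pi-\Pi\,{\rm diag}(\rho)\,\Pi .
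\]
Truncating the entries of $J'$ at $\ell$ changes the matrix with negligible
probability and its mean by a negligible amount. The same inequality then gives
$\|J'-q\one\one^{\top}\|=O(c\sqrt\ell)$, which proves (ii).

In (iii) each sum is Poisson with mean at most $c^2q=o(1)$. The union bound gives
a failure probability at most $(V+1)^c/\lceil c^{3/2}\rceil!\to0$.
\end{proof}

From here until Section~\ref{s:ferro} we assume $\beta<1$, and we fix
$\beta<b_0<b_1<1$. Call $K$ \emph{admissible} if
\begin{equation}
\max_iz_i\le b_1,\qquad \max_{i,j}K_{ij}\le\ell/c^2 .
\end{equation}
Let $J^{(N)}$ be the Hebbian kernel of $N$ independent groups, and let
$J'^{(t)}$ have independent Poisson entries of mean $tq$. Suppose that $N\le2L$,
that $b,t,y\in[0,1]$, and that $\beta N/L+bt+y\le b_0$. Then
\begin{equation}\label{e:mixed}
\kappa J^{(N)}+\frac b{cd}J'^{(t)}+\frac yVA
\quad\text{is admissible, except with negligible probability,}
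\end{equation}
uniformly in these parameters. Indeed, the same Chernoff bounds control the row
sums. For the entries, a binomial or Poisson variable of bounded mean exceeds
$\delta\ell$ with negligible probability, for each fixed $\delta>0$.

\subsection{Spin correlations on admissible networks}

We use three classical facts about ferromagnets in zero field.
\begin{itemize}
\item Griffiths' inequalities \cite{FV}: $\av{\sigma_T}$ is nonnegative and
nondecreasing in each coupling.
\item The FKG inequality \cite{FV}: increasing functions have nonnegative
covariance.
\item Newman's Gaussian inequality \cite{Ne}:
$\av{\sigma_{i_1}\cdots\sigma_{i_{2j}}}$ is at most the sum, over all pairings,
of the products of the two-point functions.
\end{itemize}
By the last fact, a combination $X$ of spins with nonnegative coefficients
satisfies
\begin{equation}\label{e:gauss}
\av{X^{2j}}\le(2j-1)!!\,\av{X^2}^j\qquad(j\ge1).
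\end{equation}
So $X$ and $X^2$ obey the Gaussian and chi-square upper tail Chernoff bounds.
Write $\Sigma_{ij}=\av{\sigma_i\sigma_j}$, let $\chi=\Sigma\one$ be the vector of
local susceptibilities, and let $h=K\sigma$ be the vector of local fields.

\begin{lemma}\label{l:corr}
For admissible $K$ we have $\Sigma\le(I-K)^{-1}$ entrywise, and
\[
\eta:=\max_{i\ne j}\Sigma_{ij}\le\frac{C\ell}{c^2},\qquad 1\le\chi_i\le C,\qquad
|\chi_i-1-(K\chi)_i|\le\frac Cc .
\]
\end{lemma}

\begin{proof}
The function $\phi(x)=x-\tanh x$ is odd and increasing. For $i\ne j$, FKG gives
\begin{equation}\label{e:callen}
\Sigma_{ij}=\av{\sigma_j\tanh h_i}\le\av{\sigma_jh_i}=(K\Sigma)_{ij}.
\end{equation}
Iterating $\Sigma\le I+K\Sigma$ proves the first claim and bounds $\chi$. Also
$\eta\le\max K_{ij}+b_1\eta$, which bounds $\eta$. With $M'=M-\sigma_i$,
\[
1+(K\chi)_i-\chi_i=\av{h_i\sigma_i}+\av{\phi(h_i)M'} .
\]
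The first term lies in $[0,\eta]$. Since $\av{h_i^2}\le C\ell/c^2$, the event
$|h_i|>c^{-1/2}$ has negligible probability by \eqref{e:gauss}. We may therefore
replace $\phi$ by the continuous function $\tilde\phi$ that agrees with it on
$[-c^{-1/2},c^{-1/2}]$ and is constant on each side. Both $\tilde\phi(x)$ and
$x/c-\tilde\phi(x)$ are nondecreasing. By FKG,
$0\le\av{\tilde\phi(h_i)M'}\le\av{h_iM'}/c\le C/c$.
\end{proof}

Let $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$, and let
$\partial_e=\partial_i\partial_j$ for $e=\{i,j\}$. A superscript indicates the
replica on which the derivative acts.

\begin{lemma}\label{l:poin}
Let $K$ be admissible and $C_1=2/(1-b_1)^2$. Suppose that
$F(\sigma^1,\dots,\sigma^k)$ is even and has mean zero in each replica when the
others are fixed. Then
\[
\|F\|_2^2\le C_1^k\sum_{e_1,\dots,e_k}
\|\partial^1_{e_1}\cdots\partial^k_{e_k}F\|_2^2 .
\]
\end{lemma}

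\begin{proof}
Flipping $\sigma_j$ changes the conditional law of $\sigma_i$ by at most $K_{ij}$
in total variation. By path coupling, one heat-bath step contracts the Hamming
distance by a factor $1-(1-b_1)/V$. The spectral gap is then at least $(1-b_1)/V$
\cite[Theorem 13.1]{LP}, and so
${\rm Var}f\le(1-b_1)^{-1}\sum_i\|\partial_if\|_2^2$. If $f$ is even, then
$\partial_if$ is odd and has mean zero. Applying the inequality again to
$\partial_if$ proves the case $k=1$. Differentiating in one replica preserves the
hypotheses in the others, so we can treat the replicas one after another.
\end{proof}

\subsection{Adding one group or one link}

Fix an admissible $K$. By an \emph{$S$-series} we mean a function
$g=\sum_Tg_T\sigma_T$, summed over the nonempty subsets $T\subset S$ of even
size, with $|g_T|\le\sqrt{|T|!}\,(12\kappa)^{|T|/2}$.

\begin{lemma}\label{l:series}
Let $|S|,|S'|\le2c$ and $r=|S\cap S'|$. If $g$ is an $S$-series and $g'$ is an
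$S'$-series, then
\[
|\av g|\le C\kappa\ell,\qquad |\av{gg'}|\le C\kappa^2(r+\ell)^2 .
\]
\end{lemma}

\begin{proof}
The Gaussian inequality gives $0\le\av{\sigma_T}\le\sqrt{|T|!}\,\eta^{|T|/2}$. Put
$y=2c\sqrt{12\kappa\eta}$, so that $y^2=O(\kappa\ell)$. There are at most
$(2c)^j/j!$ sets $T$ of size $j$, so $|\av g|\le\sum_{j\ge2}y^j$.

For the product, let $j=|T\cap T'|$, $l=|T\setminus T'|$ and
$l'=|T'\setminus T|$. Then $2j+l+l'\ge4$, and there are at most
$r^j(2c)^{l+l'}/(j!\,l!\,l'!)$ such pairs of sets. Moreover
\[
\sqrt{(j+l)!\,(j+l')!\,(l+l')!}\le2^{j+l+l'}j!\,l!\,l'! .
\]
Since $\sigma_T\sigma_{T'}=\sigma_{T\triangle T'}$, we obtain
\[
|\av{gg'}|\le\sum_{2j+l+l'\ge4}(24\kappa r)^j(2y)^{l+l'}\le C\zeta^4,
\]
where $\zeta^2=\max(24\kappa r,4y^2)=O(\kappa(r+\ell))=o(1)$.
\end{proof}

Adding a group $S$ multiplies $\omega_K$ by
\[
w_S=1+f_S=\frac{\eu^{H_S}}{\av{\eu^{H_S}}},\qquad
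H_S=\kappa\sum_{e\subset S}\sigma_e=\frac\kappa2\,(M_S^2-|S|).
\]
Suppose that $2\le|S|\le2c$. Then $H_S$ and $w_S$ are bounded by a constant. Let
$u_S$ be $\eu^{H_S}$ divided by its mean under the uniform measure. Its expansion
is
\[
u_S=1+\sum_{\emptyset\ne T\subset S,\ |T|\ {\rm even}}a_{|T|}\,\sigma_T,
\]
where $a_j$ is the $j$-point function of the isolated group, and depends on $|S|$.

Apply \eqref{e:callen} and the Gaussian inequality to the isolated group. They
give $a_2\le2\kappa$ and $a_j\le(j-1)!!\,(2\kappa)^{j/2}$. Its local fields have
third absolute moment $O(\kappa^3c^{3/2})=O(\kappa^2)$. The equality in
\eqref{e:callen} therefore reads $a_2=\kappa(1+(|S|-2)a_2)+O(\kappa^2)$, so
\begin{equation}\label{e:a2}
a_2=\kappa\,(1+\kappa|S|+O(\kappa)).
\end{equation}
The function $u_S-1$ is an $S$-series. So is
$g_{S,e}=\kappa^{-1}\sum_Ta_{|T|+2}\,\sigma_T$, summed over the nonempty even
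$T\subset S\setminus e$, because $2(j+1)\le6^{j/2}$ for $j\ge2$. We have
$w_S=u_S/Z_S$ with $Z_S=\av{u_S}$, and Lemma~\ref{l:series} gives
\begin{gather}
Z_S=1+O(\kappa\ell),\qquad
\partial_ef_S=1_{\{e\subset S\}}\,\frac{a_2+\kappa g_{S,e}}{Z_S},\label{e:der}\\
|\av{f_Sf_{S'}}|\le C\kappa^2(r+\ell)^2.\label{e:cov}
\end{gather}

Put $\kappa'=\beta'/(cd)=\kappa(1+s)$. Adding a link of strength $\kappa'$ at $e$
multiplies $\omega_K$ by $w_e=1+f_e$, where
\begin{equation}\label{e:link}
f_e=\tau_e(\sigma_e-\Sigma_e),\qquad
\tau_e=\frac{\tanh\kappa'}{1+\Sigma_e\tanh\kappa'}=\kappa\,(1+s+O(\kappa)).
\end{equation}
The value $\beta'$ was chosen so that \eqref{e:link} matches \eqref{e:a2} at
$|S|=c$.

\section{Thermodynamics of $n$ replicas}

\subsection{Interpolating between groups and links}

We begin with the lower bounds of Theorem~\ref{t:1}. Discarding replicas cannot
increase total variation, so it suffices to treat two cases:
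\begin{equation}\label{e:cases}
\text{(a) }\ \theta\le\tfrac34,\ \ 1\le n\ll c\sqrt V;\qquad
\text{(b) }\ \theta>\tfrac34,\ \ n=\lfloor(1-\eps)n_*\rfloor .
\end{equation}
Put $\lambda=n\kappa^2$. In both cases $n\ll c\sqrt V=O(V)$ and
$\lambda=O(\ell/c)$. In case (a) we also have $\lambda\ll1/c$.

Let $N_t$ be Poisson with mean $tL$. Using independent ingredients, set
\[
K_t=\kappa J^{(N_t)}+\kappa'J'^{(1-t)},\qquad
\mathcal P(t)=\E\,\omega_{K_t}^{\otimes n},\qquad 0\le t\le1 .
\]
Then $\mathcal P(0)=\ER_{n,\beta'}$, and $\mathcal P(1)$ is the Hebbian law with a
Poisson number of traits. Write $W_S=\prod_{\nu\le n}w_S(\sigma^\nu)$, and define
$W_e$ likewise. For a Poisson variable $N$ and bounded $\varphi$, the derivative
of $\E\varphi(N)$ with respect to the mean is $\E[\varphi(N+1)-\varphi(N)]$. This
gives the sum rule
\begin{equation}\label{e:sum}
\mathcal P(1)-\mathcal P(0)
=L\int_0^1\E\big[\Phi_{K_t}\,\omega_{K_t}^{\otimes n}\big]\,dt,
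\qquad
\Phi_K=\E_S(W_S-1)-p^2\sum_e(W_e-1).
\end{equation}
Here $\E_S$ averages over one fresh group.

\begin{proposition}\label{p:main}
In both cases of \eqref{e:cases}, $\|\Phi_K\|_1=o(1/V)$ uniformly over admissible
$K$.
\end{proposition}

The proof runs to the end of Section~\ref{s:many}. Call $S$ \emph{typical} if
$\big||S|-c\big|\le c^{2/3}$. Let $\E^*$ denote expectation over one group, or over
two independent groups, with the indicator that they are typical inserted. Since
$\|W_S\|_1=1$, replacing $\E_S$ by $\E^*$ changes $\Phi_K$ negligibly in $L^1$.

Expand each product $W=\prod_\nu(1+f(\sigma^\nu))$ as
\[
W=1+\sum_{k\ge1}W^{[k]},\qquad
W^{[k]}=\sum_{|I|=k}\ \prod_{\nu\in I}f(\sigma^\nu).
\]
Every $f_S$ and $f_e$ is even and centred. Terms belonging to different sets $I$
of replicas are therefore orthogonal. In particular, Lemma~\ref{l:poin} and
\eqref{e:link} give
\begin{equation}\label{e:links}
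\Big\|\sum_eW_e^{[k]}\Big\|_2^2\le V^2(C\lambda)^k\qquad(k\ge1),
\end{equation}
with $C$ independent of $k$. Fix $k_0=\lceil10/(1-\theta)\rceil$, so that
$(\lambda\ell^2)^{k_0}=O(V^{-9})$. For $k<k_0$ we use a cancellation between
groups and links. For $k\ge k_0$ we bound them separately.

\subsection{Terms involving few replicas}

Let $1\le k<k_0$. The part of order $k$ has squared norm $\binom nk\|F_k\|_2^2$,
where
\[
F_k=\E^*f_S^{\otimes k}-p^2\sum_ef_e^{\otimes k}.
\]
Fix $e_1,\dots,e_k$, with union $U$. By \eqref{e:der},
\begin{equation}\label{e:tuple}
\partial^1_{e_1}\cdots\partial^k_{e_k}F_k
=p^{|U|}\,\E^*\Big[Z_S^{-k}\prod_{\nu=1}^k
\big(a_2+\kappa g_{S,e_\nu}(\sigma^\nu)\big)\,\Big|\,U\subset S\Big]
-1_{\{|U|=2\}}\,p^2\tau_{e_1}^k .
\end{equation}
Expand the product. Given $U\subset S$, the size of $S$ has mean $c+O(1)$, and $S$
is atypical with negligible probability. By \eqref{e:a2} and \eqref{e:der}, the
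term containing no factor $g$ has conditional expectation
\[
\kappa^k\,(1+ks+O(\kappa\ell)).
\]
By \eqref{e:link}, $\tau_{e_1}^k$ has the same expansion.

Consider next a term with $j\ge1$ factors $g$. Write the squared norm of its
conditional expectation using two independent groups $S,S'$, both conditioned to
contain $U$. The factors belong to different replicas, so Lemma~\ref{l:series}
bounds this squared norm by
\[
C\kappa^{2k}\,\E\big[(\kappa(r+\ell))^{2j}\big]\le C\kappa^{2k}(\kappa\ell)^2 .
\]
Here we used that $r-|U|$ is binomial with mean at most $Vp^2=O(1)$.

Thus \eqref{e:tuple} has norm $O(p^2\kappa^{k+1}\ell)$ when $|U|=2$. It has norm
$O(p^{|U|}\kappa^k)$ when $|U|\ge3$, which requires $k\ge2$. There are $O(V^j)$
tuples with $|U|=j$. Lemma~\ref{l:poin} now gives
\begin{align}
V^2\binom nk\|F_k\|_2^2
&\le CV^2\lambda^k\Big[(Vp^2)^2\kappa^2\ell^2+1_{\{k\ge2\}}(Vp^2)^3\Big]\notag\\
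&\le C\Big(\lambda\ell^2+\frac{n^2}{c^2V}\Big)\longrightarrow0 .\label{e:low}
\end{align}

\subsection{Terms involving many replicas}\label{s:many}

By \eqref{e:links}, the link terms with $k\ge k_0$ have total norm $o(1/V)$. It
remains to prove
\begin{equation}\label{e:goal}
\|\E^*R_S\|_1=o(1/V),\qquad\text{where } R_S=\sum_{k\ge k_0}W_S^{[k]} .
\end{equation}
For typical $S,S'$, orthogonality and \eqref{e:cov} give
\begin{equation}\label{e:RR}
|\av{R_SR_{S'}}|\le\sum_{k\ge k_0}\binom nk|\av{f_Sf_{S'}}|^k\le y^{k_0}\eu^y,
\qquad y=C\lambda(r+\ell)^2 .
\end{equation}
For independent groups, $r$ is binomial with parameters $V$ and $p^2$. Hence
\begin{equation}\label{e:r}
\E\,\eu^{tr}\le\exp(Vp^2\eu^t),\qquad \mathbb P(r=j)\le(\eu cp/j)^j .
\end{equation}
We will also use $y^{k_0}\le C(\lambda\ell^2)^{k_0}\eu^r$.

\subsubsection{$\theta\le3/4$: The second moment suffices}

Since $r\le2c$ and $\lambda\ll1/c$, we have $y\le1+r$. Therefore
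\[
\|\E^*R_S\|_2^2=\E^*\av{R_SR_{S'}}\le C(\lambda\ell^2)^{k_0}\,\E\,\eu^{2r}=O(V^{-9}),
\]
which proves \eqref{e:goal}.

\subsubsection{$\theta>3/4$: Truncation and the sharp constant}

Put $x=r/c$ and $D=ns^2/4$. The definition of $n_*$ says that
\begin{equation}\label{e:D}
D=\frac n{n_*}\,(1+o(1))\,c\log(1/p).
\end{equation}
We first show that, uniformly over typical $S,S'$ and $v,v'\in[0,2]$,
\begin{equation}\label{e:mgf}
\av{W_S^vW_{S'}^{v'}}
=\exp\Big\{D\big[v(v-1)+v'(v'-1)+2vv'x^2+o(1)\big]\Big\}.
\end{equation}
In $\sum_{e\subset S,\,e'\subset S'}\av{\sigma_e\sigma_{e'}}$, the equal pairs
contribute $\binom r2$. Pairs sharing one agent contribute $O(rc^2\eta)$, and
disjoint pairs contribute $O(c^4\eta^2)$. Also $\av{H_S}=O(\kappa\ell)$. Hence
\[
{\rm Cov}(H_S,H_{S'})=\tfrac12s^2(x^2+o(1)),\qquad
{\rm Var}\,H_S=\tfrac12s^2(1+o(1)).
\]
The variable $X=vH_S+v'H_{S'}$ is bounded. Since $\av{M_S^2}=O(c)$,
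\eqref{e:gauss} gives $\av{|X|^3}=O(s^3)$. So
$\log\av{\eu^X}=\av X+\frac12{\rm Var}X+O(s^3)$. Subtract
$v\log\av{\eu^{H_S}}+v'\log\av{\eu^{H_{S'}}}$, expanded in the same way, and
multiply by $n$. This proves \eqref{e:mgf}.

Now define
\[
B_S=W_S\,1_{\{\log W_S>(1+\eps)D\}},\qquad \tilde R_S=R_S-B_S .
\]
We have $B_S\le W_S^{1+\eps/2}\,\eu^{-\eps(1+\eps)D/2}$. By \eqref{e:mgf},
\begin{equation}\label{e:B}
\av{B_S}\le\eu^{-D(\eps^2/4-o(1))},\qquad
\av{B_SW_{S'}}\le\eu^{-D(\eps^2/4-3x^2-o(1))}.
\end{equation}
The first bound is negligible, so it suffices to prove
$\E^*\av{\tilde R_S\tilde R_{S'}}=o(V^{-2})$. Note that $|W_S-R_S|\le V^C$
pointwise, because $f_S$ is bounded, $n\le V$ and $k_0$ is fixed. Since
$\lambda=O(\ell/c)$, we can fix $0<x_0\le\eps/5$ so small that $y\le1+r\ell/4$
whenever $x\le x_0$.

\emph{Small overlaps, $x\le x_0$.} Use \eqref{e:B}, together with
$|R_{S'}|\le W_{S'}+V^C$ and $B_{S'}\le W_{S'}$. It follows that
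$\av{\tilde R_S\tilde R_{S'}}$ differs negligibly from $\av{R_SR_{S'}}$. By
\eqref{e:RR} and \eqref{e:r}, the contribution of the latter is at most
\[
C(\lambda\ell^2)^{k_0}\exp\big(\eu\,Vp^2\,V^{1/4}\big)=O(V^{-9}),
\]
because $Vp^2\ll V^{-1/2}$.

\emph{Large overlaps, $x>x_0$.} Here we use
\[
|\av{\tilde R_S\tilde R_{S'}}|\le\av{(W_S-B_S)(W_{S'}-B_{S'})}+V^C .
\]
For $0\le v\le1$ we have $W_S-B_S\le W_S^v\,\eu^{(1-v)(1+\eps)D}$. Take
$v=v'=1/(1+x^2)$ in \eqref{e:mgf}. The first term is then at most
\[
\exp\Big\{D\Big[(1+\eps)\frac{2x^2}{1+x^2}+o(1)\Big]\Big\}
\le\eu^{(1+\eps+o(1))Dx}=p^{-(1-\eps^2+o(1))r},
\]
where we used $2x\le1+x^2$ and \eqref{e:D}. By \eqref{e:r}, an overlap $j>x_0c$ has
probability at most $(\eu p/x_0)^j=p^{(1-o(1))j}$. The sum over these $j$ is
therefore negligible. This proves \eqref{e:goal}. Together with \eqref{e:low}, it
proves Proposition~\ref{p:main}. \qed

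\subsection{Closing the sum rule}

\emph{Lower bounds in Theorem~\ref{t:1}.} Except with negligible probability,
$N_t\le tL+L^{2/3}$ and $K_t$ is admissible, by \eqref{e:mixed}. For every $K$ we
have $\|\Phi_K\|_1\le2+c^2$. So \eqref{e:sum} and Proposition~\ref{p:main} give
$\tv(\mathcal P(1),\ER_{n,\beta'})\to0$.

We must still replace $N_1$ by $L$. For admissible $K$, the proposition and
\eqref{e:links} give
\[
\|\E_S(W_S-1)\|_1\le o(1/V)+Cp^2V\sqrt\lambda=O(\sqrt n/V).
\]
Thus, for $|N-L|\le L^{2/3}$, passing from $N$ groups to $N+1$ changes the law of
the replicas by $O(\sqrt n/V)$ in total variation. Since $\E|N_1-L|\le\sqrt L$,
\[
\tv(\mathcal P(1),P_n)\le C\sqrt{n/V}+o(1)\longrightarrow0 .
\]
This proves both lower bounds.

\emph{Lower bound in Theorem~\ref{t:2}.} Let $n\ll c^2$. The bounds just proved
apply, so it suffices to compare $\ER_{n,\beta'}$ with $\CW_{n,\beta}$.
Interpolate along $K=\kappa'J'^{(t)}+(1-t)\beta A/V$. As $\beta/V=q\kappa$, the
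derivative of the law of the replicas is $q\,\E[\Psi\,\omega_K^{\otimes n}]$, where
\[
\Psi=\sum_e(W_e-1)-\kappa\sum_{\nu\le n}\sum_e(\sigma^\nu_e-\Sigma_e).
\]
For admissible $K$, its part of order one has coefficients
$\tau_e-\kappa=O(\kappa s)$. Lemma~\ref{l:poin} and \eqref{e:links} give
\[
q^2\|\Psi\|_2^2\le Cq^2V^2(\lambda s^2+\lambda^2)\le C(ns^2+n^2\kappa^2)
\longrightarrow0 .
\]
Inadmissible matrices have negligible probability, and always $\|\Psi\|_1\le V^C$.
Integrating over $t$ proves the claim.

\subsection{Observables that attain the thresholds}

We now prove the upper bounds in Theorems~\ref{t:1} and~\ref{t:2}. Let $b=b(V)$ be
arbitrary. By passing to subsequences, we may assume that $b\ge b_0$ for all $V$ or
that $b\le b_0$ for all $V$. We work on the events of Lemma~\ref{l:deg} and
\eqref{e:mixed}.

\subsubsection{The total susceptibility}

Put $\bar\chi=\av{M^2}/V$. Averaging the last estimate of Lemma~\ref{l:corr} over
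$i$ gives $\bar\chi=1+z\cdot\chi/V+o(1)$. By Lemma~\ref{l:deg},
$\bar\chi\to1/(1-\beta)$ in the Hebbian model. Likewise $\bar\chi\to1/(1-b_0)$ in
either comparison model at $b=b_0$, and $\bar\chi$ increases with $b$. By
\eqref{e:gauss}, the average of $M^2/V$ over the replicas has relative variance at
most $2/n\to0$. This separates the laws when $b\ge b_0$. From now on $b\le b_0$, so
all three matrices are admissible.

\subsubsection{Local susceptibilities and single links}

Let $X=(\sigma_e)_e$. By Lemma~\ref{l:poin}, its covariance matrix is at most
$C_1I$. Let $X'$ and $X''$ be its averages over two disjoint sets of
$\lfloor n/2\rfloor$ replicas. For an orthogonal projection $\mathsf P$, put
\[
\Theta=\|\mathsf P\av X\|^2,\qquad \hat\Theta=\mathsf PX'\cdot\mathsf PX'' .
\]
By independence, $\hat\Theta$ has mean $\Theta$ and variance at most
$C(\Theta/n+{\rm rank}\,\mathsf P/n^2)$. Consequently, for any scale $\delta=\delta(V)$,
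\begin{equation}\label{e:quad}
n\delta\gg\sqrt{{\rm rank}\,\mathsf P}\quad\Longrightarrow\quad
\hat\Theta=\Theta+o(\Theta+\delta)\ \text{ in probability.}
\end{equation}

First let $\mathsf P$ project onto the vectors $(x_i+x_j)_{i<j}$ with $\sum_ix_i=0$.
Its rank is $V-1$, and $\Theta=\|\Pi\chi\|^2/(V-2)$. By Lemma~\ref{l:corr},
\[
\big\|(I-\Pi K\Pi)\,\Pi\chi-\bar\chi\,\Pi z\big\|\le C\sqrt V/c .
\]
Lemma~\ref{l:deg} then gives $\Theta\sim\beta^2/((1-\beta)^2d)$ in the Hebbian
model, and $\Theta=O(\ell^2/c^2)=o(1/d)$ in the Erd\H{o}s--R\'enyi model. In the
Curie--Weiss model $\Theta=0$. Taking $\delta=1/d$ in \eqref{e:quad} separates the
Hebbian law from the other two when $n\gg d\sqrt V$. This completes
Theorem~\ref{t:1}(a), and also Theorem~\ref{t:2} for $\theta=1/2$.

For $\theta>1/2$, let $\mathsf P$ project onto all vectors of zero sum. Again
$\Theta=0$ in the Curie--Weiss model. In the Hebbian model, Griffiths' inequality
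gives $\Sigma_e\ge\tanh K_e\ge K_e/2$. Also $K_e^2\ge\kappa K_e$ and
$\sum_e\Sigma_e=O(V)$. Since $\kappa V\to\infty$,
\[
\Theta=\sum_e\Sigma_e^2-O(1)\ge\frac\kappa4\sum_eK_e-O(1)\ge\frac{\beta\kappa V}{9}.
\]
Taking $\delta=\kappa V$ in \eqref{e:quad} separates the laws when $n\gg c^2$. This
completes Theorem~\ref{t:2}.

\subsubsection{Magnetizations of subgraphs}

Let $\theta>3/4$ and $n\ge(1+\eps)n_*$. Fix $0<\delta<1$ with
$(1-\delta)^2(1+\eps)>1$, and put $c'=\lceil c-c^{2/3}\rceil$. Consider the event
\begin{equation}\label{e:scan}
\max_{|S|=c'}\ \frac1{nc'}\sum_{\nu\le n}M_S(\sigma^\nu)^2\ \ge\ 1+(1-\delta)s .
\end{equation}

In the Hebbian model, $S_1$ contains a set $S$ of size $c'$ with probability
tending to one. By Griffiths' inequality,
\[
\av{M_S^2}/c'\ge1+(c'-1)\tanh\kappa=1+(1-o(1))s .
\]
By \eqref{e:gauss}, the average over replicas has relative standard deviation
$O(n^{-1/2})=o(s)$. So \eqref{e:scan} holds with probability tending to one.

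In the Erd\H{o}s--R\'enyi model, Lemmas~\ref{l:corr} and~\ref{l:deg} give, for every
$S$ of size $c'$,
\[
\av{M_S^2}\le c'+\one_S^{\top}K\one_S+\frac{\|K\one_S\|^2}{1-b_1}
\le c'+C\Big(\frac1{\sqrt c}+\frac{c^2}V+\frac{\ell^2}c\Big)=c'(1+o(s)).
\]
Apply the chi-square Chernoff bound from \eqref{e:gauss}, with
$y=(1-\delta+o(1))s$. A given $S$ reaches the level in \eqref{e:scan} with
probability at most
\[
\exp\Big\{-\frac n2\big(y-\log(1+y)\big)\Big\}=\eu^{-((1-\delta)^2+o(1))D}.
\]
There are at most $(\eu V/c')^{c'}=\exp\{(1+o(1))c\log(1/p)\}$ sets. By \eqref{e:D},
the union bound tends to zero. This completes Theorem~\ref{t:1}. \qed

\subsection{The ordered phase: Two replicas suffice}\label{s:ferro}

Let $\beta>1$ and $1/2<\theta<1$, and write $m=M/V$. Suppose that
$\|K-b\one\one^{\top}/V\|\to0$ for a fixed $b>1$. Then the Hamiltonian differs from
the Curie--Weiss one by $o(V)$, uniformly in $\sigma$. Under the Curie--Weiss
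measure, $|m|$ concentrates exponentially in $V$ at the positive root $m_*(b)$ of
$m=\tanh(bm)$ \cite{FV}. Hence $|m|\to m_*(b)$ in probability under $\omega_K$ too.

By Lemma~\ref{l:deg}, the Hebbian model has $|m|\to m_*(\beta)\in(0,1)$. For the
Erd\H{o}s--R\'enyi model with $b\ge\ell$, Griffiths' inequality and comparison with
arbitrarily large fixed $b$ give $\av{m^2}\to1$. So we may assume $b\le\ell$. We use
the connected overlap
\[
\Delta=\frac1V\sum_i\sigma_i^1\sigma_i^2-m^1m^2
=\frac1V\,\Pi\sigma^1\cdot\Pi\sigma^2 .
\]

Let $\hat\sigma_i=\tanh h_i$. Given the other spins, $\sigma_i-\hat\sigma_i$ has mean
zero. Deleting the contribution of $\sigma_i$ to $h_j$ changes $\hat\sigma_j$ by at
most $K_{ij}$. Therefore
$|\av{(\sigma_i-\hat\sigma_i)(\sigma_j-\hat\sigma_j)}|\le2K_{ij}$ for $i\ne j$. For
every fixed $y\in[-2,2]^V$ it follows that
\[
\av{(y\cdot(\sigma-\hat\sigma))^2}\le CV(1+\max_iz_i)\le CV\ell .
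\]
Apply this to the second replica with $y=\Pi\sigma^1$, and then to the first with
$y=\Pi\hat\sigma^2$. Since $\sqrt{\ell/V}\ll1/d$, in both models
\begin{equation}\label{e:Delta}
\Delta=\frac1V\,\Pi\hat\sigma^1\cdot\Pi\hat\sigma^2+o(1/d)\quad\text{in probability.}
\end{equation}
We will use the identity
\begin{equation}\label{e:pairs}
\Pi x\cdot\Pi y=\frac1{2V}\sum_{i,j}(x_i-x_j)(y_i-y_j).
\end{equation}

In the Erd\H{o}s--R\'enyi model, \eqref{e:pairs} and Lemma~\ref{l:deg} give
$\|\Pi\hat\sigma\|\le\|\Pi h\|\le\ell^2\sqrt V/c$. Thus $d\,\Delta\to0$ in
probability.

In the Hebbian model, let $\bar h$ be the average of the $h_i$. Then
\[
h=\tilde h+\Pi K\Pi\sigma,\qquad \tilde h=\bar h\one+m\,\Pi z .
\]
By Lemma~\ref{l:deg}, $\|\Pi K\Pi\sigma\|=o(\|\Pi z\|)$ and $|\tilde h_i|\le2\beta$.
So we may replace $\hat\sigma_i$ by $\tanh\tilde h_i$ in \eqref{e:Delta}, with a
further error $o(1/d)$. After this replacement, each term of \eqref{e:pairs} equals
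$m^1m^2(z_i-z_j)^2$ times a number in $[\cosh^{-4}(2\beta),1]$. Hence, with
probability tending to one,
\[
d\,|\Delta|\ge\frac{\beta^2\,m_*(\beta)^2}{2\cosh^4(2\beta)}>0 .
\]
This proves Theorem~\ref{t:3}. \qed

\section{Conclusion}

For $\beta<1$ and $1/2<\theta<1$, an observer who accumulates replicas passes
through three regimes. For $n\ll V^{2-2\theta}$ the data look like those of the
Curie--Weiss model. Over a further polynomial range of $n$ the dilution is visible,
but the links look independent. The only visible trace of their correlation is the
factor $1+\beta/d$ in the coupling. At the threshold of Theorem~\ref{t:1} this
description fails at every temperature. In this phase, then, the picture of
\cite{BA} extends to all observables of polynomially many replicas, and the
thresholds are the limit of that extension.

The mechanism of the failure changes at $\theta=3/4$. Up to that value, the
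correlations first show in the spread of the local susceptibilities. Above it they
first show in the magnetizations of subgraphs, objects close in spirit to the order
parameters of \cite{BA}. By \eqref{e:D}, this happens when the information $ns^2/4$
carried by one group equals the entropy $c\log(1/p)$ of its location. Having
$\alpha V$ groups instead of one does not change this balance. For $\beta>1$ and
$\theta>1/2$, the spontaneous magnetization turns differences in degree into local
fields, and a single overlap detects them.

We have not treated the critical point $\beta=1$, the ranges $\theta<1/2$ and
$\theta=1$, or the ordered phase at $\theta=1/2$. The observable \eqref{e:scan}
searches over all subsets of a given size. It remains open whether an efficiently
computable observable can reach $n_*$.

\begin{thebibliography}{99}\small
\bibitem{BA} A. Barra, E. Agliari, \emph{Equilibrium statistical mechanics on
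correlated random graphs}, arXiv:1009.1345 (2010).
\bibitem{BM} A. Basak, S. Mukherjee, \emph{Universality of the mean-field for the
Potts model}, Probab. Theory Related Fields 168 (2017).
\bibitem{BR} Q. Berthet, P. Rigollet, \emph{Optimal detection of sparse principal
components in high dimension}, Ann. Statist. 41 (2013).
\bibitem{BBN} M. Brennan, G. Bresler, D. Nagaraj, \emph{Phase transitions for
detecting latent geometry in random graphs}, arXiv:1910.14167.
\bibitem{BN} G. Bresler, D. Nagaraj, \emph{Optimal single sample tests for
structured versus unstructured network data}, arXiv:1802.06186.
\bibitem{BI} C. Butucea, Yu. Ingster, \emph{Detection of a sparse submatrix of a
high-dimensional noisy matrix}, Bernoulli 19 (2013).
\bibitem{CNL} Y. Cao, M. Neykov, H. Liu, \emph{High temperature structure detection
in ferromagnets}, arXiv:1809.08204.
\bibitem{Ch} S. Chatterjee, \emph{Stein's method for concentration inequalities},
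Probab. Theory Related Fields 138 (2007).
\bibitem{DDK} C. Daskalakis, N. Dikkala, G. Kamath, \emph{Testing Ising models},
arXiv:1612.03147.
\bibitem{FSS} J. Fill, E. Scheinerman, K. Singer-Cohen, \emph{Random intersection
graphs when $m=\omega(n)$}, Random Structures Algorithms 16 (2000).
\bibitem{FL} S. Franz, M. Leone, \emph{Replica bounds for optimization problems and
diluted spin systems}, J. Stat. Phys. 111 (2003).
\bibitem{FV} S. Friedli, Y. Velenik, \emph{Statistical Mechanics of Lattice
Systems}, Cambridge University Press (2017), Chapters 2 and 3.
\bibitem{GPS} A. G\"obel, M. Pappik, L. Schiller, \emph{Information-theoretic
thresholds for bipartite latent-space graphs under noisy observations},
arXiv:2602.11129.
\bibitem{GSS} F. G\"otze, H. Sambale, A. Sinulis, \emph{Higher order concentration
for functions of weakly dependent random variables}, Electron. J. Probab. 24 (2019).
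\bibitem{KSS} M. Karo\'nski, E. Scheinerman, K. Singer-Cohen, \emph{On random
intersection graphs: the subgraph problem}, Combin. Probab. Comput. 8 (1999).
\bibitem{KLN} J. H. Kim, S. J. Lee, J. Na, \emph{On the total variation distance
between the binomial random graph and the random intersection graph},
arXiv:1506.03389.
\bibitem{LP} D. Levin, Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed.,
American Mathematical Society (2017).
\bibitem{LR} S. Liu, M. R\'acz, \emph{A probabilistic view of latent space graphs
and phase transitions}, arXiv:2110.15886.
\bibitem{Ne} C. M. Newman, \emph{Gaussian correlation inequalities for
ferromagnets}, Z. Wahrsch. Verw. Gebiete 33 (1975).
\bibitem{NL} M. Neykov, H. Liu, \emph{Property testing in high dimensional Ising
models}, arXiv:1709.06688.
\bibitem{Tr} J. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math. 12 (2012).
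\end{thebibliography}

\end{document}
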